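\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry,algorithm}
\usepackage[numbers]{natbib}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\sfE}{\mathsf{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dd}{\mathrm{d}}

\title{\bf Distributed Monte Carlo at the Optimal Cubic Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When data are spread over several machines, communication limits how accurately a posterior expectation can be computed. After $N$ rounds, global consensus Monte Carlo has mean squared error of order $N^{-2/3}$ in a Gaussian model, and an average of exact posterior draws has error of order $N^{-1}$. We show that $N^{-3}$ is attainable. The constant depends only on a bound $S$ on the total size of the log-likelihood terms, and we assume neither smoothness nor log-concavity. With $D$-bit observations and $ND$ bits per machine, the minimax error is $S^4/(DN^3)$ up to absolute constants, for $S^2\lesssim N\lesssim 2^{D/8}$. Neither embarrassingly parallel methods nor methods that only evaluate the likelihood can improve on $N^{-2}$. We also find the optimal exponent for general convex classes of log-likelihoods. For H\"older smoothness $\beta$ in dimension $d$ it is $1+4\beta/d$, against $1+2\beta/d$ for optimal randomised cubature.
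\end{abstract}

\section{Introduction}

A very large data set is often held in blocks by $b$ workers, which exchange messages with a central node. The posterior distribution of a parameter in a Borel set $\sfE\subseteq\R^d$ is then
\begin{equation}\label{eq:pi}
\pi(\dd z)\propto\mu(\dd z)\prod_{j=1}^b f_j(z),
\end{equation}
where $\mu$ is the prior and only worker $j$ can compute $f_j$. We ask how accurately $\pi(\varphi)=\int\varphi\,\dd\pi$ can be estimated for a given amount of communication.

There are two standard approaches. Embarrassingly parallel methods \cite{scott,neiswanger} let each worker compute at length and report once. Direct methods, such as a Metropolis--Hastings chain for $\pi$, communicate often but ask the workers only for likelihood values. The global consensus Monte Carlo method of Rendell, Johansen, Lee and Whiteley \cite{rendell} combines interaction with local computation. It samples from an instrumental model $\pi_\lambda$ in which each $f_j$ is smoothed. Their main quantitative result concerns the posterior mean in a Gaussian model. After $N$ rounds the mean squared error is of order $\lambda^2+1/(N\lambda)$, which is $N^{-2/3}$ at the best $\lambda$.

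Later work has analysed this sampler for log-concave targets \cite{vpd,plassier} and has greatly reduced the number of rounds needed for one posterior draw \cite{liang,openai,guo}. However, an average of $N$ independent exact draws still has mean squared error of order $N^{-1}$.

We show that interaction and local computation together give the rate $N^{-3}$. Our instrumental model is built from a subsample of the data. Its error splits into terms involving one worker and a much smaller remainder involving several. Each worker integrates its own term without communicating, and joint simulation is spent only on the remainder. Matching lower bounds show that no protocol does better in the worst case, and that both standard approaches lose a full power of $N$.

Section~\ref{sec:model} gives the estimator and its error bound, and discusses earlier work. Section~\ref{sec:opt} treats optimality and general classes of likelihoods. Examples follow in Section~\ref{sec:ex} and conclusions in Section~\ref{sec:conc}. The proofs are in the supplement at the end.

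\section{The instrumental model and the estimator}\label{sec:model}

Throughout, $\varphi:\sfE\to[-1,1]$ is measurable, and all nodes know $\mu$, $\varphi$ and the statistical model. The letters $C$ and $c$ denote positive constants, absolute unless stated otherwise. Local computation is not charged; we quantify it in Section~\ref{sec:lambda}.

We count communication in two ways.
\begin{itemize}
\item In a \emph{round}, each worker sends one short message to the central node, which broadcasts one short message. A short message is a point of $\R^d$, one observation, or one number.
\item A protocol has \emph{budget} $B$ if, for every admissible data set, each node sends at most $B$ bits in expectation. Here messages are self-delimiting, any number of exchanges is allowed, and the nodes share a source of randomness independent of the data.
\end{itemize}

\subsection{The instrumental model}

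Worker $j$ holds the observations $y_i$, $i\in I_j$, where $I_1,\dots,I_b$ partition $\{1,\dots,n\}$.

\begin{assumption}\label{ass}
There are functions $g_y$, numbers $s(y)>0$ and a number $S\ge1$, known to all nodes, such that
\[
\log f_j=\sum_{i\in I_j}g_{y_i},\qquad \sup_{z\in\sfE}|g_y(z)|\le s(y),\qquad \sum_{i=1}^n s(y_i)\le S .
\]
\end{assumption}

Constants may be dropped from each log-likelihood term, and any factor known to all nodes may be moved into $\mu$. Section~\ref{sec:ex} shows how this keeps $S$ bounded as $n$ grows.

Fix $0<\lambda\le 1/S$ and put $\delta=\sqrt{\lambda S}\le1$. Let $m_i\sim\mathrm{Poisson}(s(y_i)/\lambda)$ be independent, and define
\[
f_j^{(\lambda)}=\exp\Big(\lambda\sum_{i\in I_j}m_i\frac{g_{y_i}}{s(y_i)}\Big),\qquad
\pi_\lambda(\dd z)\propto\mu(\dd z)\prod_{j=1}^b f_j^{(\lambda)}(z).
\]
Thus $\pi_\lambda$ is determined by a subsample of expected size at most $S/\lambda$. Worker $j$ alone knows the relative error $a_j=f_j/f_j^{(\lambda)}-1$. Write
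\[
H(a_1,\dots,a_b)=\prod_{j}(1+a_j)-1-\sum_j a_j .
\]
Then $\pi(\varphi)=\Gamma(\varphi)/\Gamma(1)$, where
\begin{equation}\label{eq:split}
\Gamma(\psi)=\pi_\lambda(\psi)+\sum_{j=1}^b\pi_\lambda(\psi a_j)+\pi_\lambda\big(\psi H(a_{1:b})\big).
\end{equation}
Once the subsample is public, only the last term requires cooperation. It is of second order in the $a_j$.

\subsection{Distributed estimation}

Algorithm~\ref{alg} estimates the last term of \eqref{eq:split} from coarsely rounded values of the $a_j$. Since $H$ is affine in each argument, independent unbiased rounding introduces no bias. Let
\[
v_j=\lambda\sum_{i\in I_j}s(y_i),
\]
and let $\gamma_j$ be the smallest integer power of $2$ that is at least $\max(\sqrt{v_j},\delta/\sqrt b)$. Then $\sum_jv_j\le\delta^2$ and $\sum_j\gamma_j^2\le8\delta^2$.

\begin{algorithm}[ht]
\caption{Locally corrected estimator}\label{alg}
Fix $\lambda$ and a sample size $T$.
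\begin{enumerate}
\item Worker $j$ sends $\gamma_j$, and $m_i$ copies of each $y_i$, $i\in I_j$. The central node broadcasts the observations it receives.
\item For $\psi\in\{1,\varphi\}$, worker $j$ computes $\pi_\lambda(\psi a_j)$ and sends the nearest multiple $L_j(\psi)$ of $\delta^2/(b\sqrt T)$.
\item Draw $Z_1,\dots,Z_T$ independently from $\pi_\lambda$. These are broadcast or generated from shared randomness. Worker $j$ rounds each $a_j(Z_t)$ to an adjacent multiple $\hat a_{jt}$ of $\gamma_j$, independently and without bias, and sends it.
\item For $\psi\in\{1,\varphi\}$, the central node forms
\[
\hat\Gamma(\psi)=\pi_\lambda(\psi)+\sum_jL_j(\psi)+\frac1T\sum_{t=1}^T\psi(Z_t)H(\hat a_{1t},\dots,\hat a_{bt}).
\]
\end{enumerate}
Return $\hat\pi(\varphi)=\hat\Gamma(\varphi)/\hat\Gamma(1)$, clipped to $[-1,1]$, or $0$ if $\hat\Gamma(1)\le0$.
\end{algorithm}

\subsection{Choosing the parameters}\label{sec:lambda}

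A smaller $\lambda$ lowers the error and lengthens Step~1. Spending comparable amounts on Steps~1 and~3 means taking $\lambda$ of order $S/N$, and gives our main result.

\begin{theorem}\label{thm:up}
Under Assumption~\ref{ass}, Algorithm~\ref{alg} satisfies
\begin{equation}\label{eq:mse}
\E\big[(\hat\pi(\varphi)-\pi(\varphi))^2\big]\le C\,\frac{(\lambda S)^2}{T}.
\end{equation}
In particular:
\begin{enumerate}
\item[(a)] For $N\ge16S^2$, mean squared error $CS^4/N^3$ is attained in $N$ rounds, without shared randomness.
\item[(b)] Suppose observations are $D$-bit strings and $N\ge C(S^2+D^{-1}\log b)$. Then mean squared error $CS^4/(DN^3)$ is attained with budget $ND$.
\end{enumerate}
\end{theorem}

The constants do not depend on $n$, $b$, $d$, the prior or the model. The posterior may be multimodal and the likelihood discontinuous.

Exact local integration is not needed. The bound \eqref{eq:mse} still holds if each worker estimates its integrals from $\lceil T/\delta^2\rceil$ independent draws from $\pi_\lambda$, and the central node estimates $\pi_\lambda(\varphi)$ from $\lceil T/\delta^4\rceil$ draws. For fixed $S$, root mean squared error $\varepsilon$ therefore costs $O(\varepsilon^{-2/3})$ rounds, $O(\varepsilon^{-4/3})$ evaluations of each $f_j$, and $O(\varepsilon^{-2})$ draws from $\pi_\lambda$ per node.

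\subsection{Related approaches}

The smoothed model of \cite{rendell} was proposed independently by Vono, Dobigeon and Chainais \cite{vdc}. The mixing bounds in \cite{vpd,plassier} are polynomial in $d$ and the inverse accuracy. Federated Hamiltonian Monte Carlo \cite{liang} needs $O((d/\varepsilon^2)^{1/3})$ rounds for an $\varepsilon$-accurate draw. The gradient samplers of \cite{openai,guo} need a subpolynomial number at fixed condition number. These results lower the price of a draw, whereas Theorem~\ref{thm:up} improves the rate of convergence of the estimate.

The ingredients of Algorithm~\ref{alg} have precedents. The distribution $\pi_\lambda$ is a coreset posterior \cite{huggins}, and the usual subsampling bound for it gives mean squared error of order $S^2/N$. Poisson subsampling under a condition like Assumption~\ref{ass} appears in \cite{zhang}. Expanding $\prod_j(1+a_j)$ about an approximate posterior is the device used by Paquet, Winther and Opper \cite{paquet} to correct expectation propagation. Unbiased rounding with variable-length codes is standard \cite{qsgd}.

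The closest work we know is that of Gopalan, Meka, Raghavendra, Singhal and Wigderson \cite{gopalan}. There, two parties estimate the mean of a known kernel under the product of their private distributions. Local debiasing reduces the communication from order $\varepsilon^{-2}$ to $\varepsilon^{-1}$, and the exponent $2/3$ arises for special kernels such as equality. Their functional is bilinear in the private distributions. A posterior expectation is a ratio of integrals that are exponential in the data of $b$ parties, and the issue here is to avoid factors $e^{S}$ and factors depending on $b$.

Rates faster than $N^{-1}$ are also available from smoothness. For integrands of H\"older order $\beta$, the optimal mean squared error from $N$ evaluations is of order $N^{-1-2\beta/d}$ \cite{novak,chopin}. Theorem~\ref{thm:class} shows that local integration doubles the gain over $N^{-1}$.

\section{Optimality}\label{sec:opt}

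\subsection{Lower bounds}

Call a protocol \emph{embarrassingly parallel} if the workers receive no messages. Call it \emph{direct} with budget $B$ if it depends on the $f_j$ only through their values at adaptively chosen points, at most $B$ in expectation. We let a direct protocol see these values exactly.

\begin{theorem}\label{thm:low}
Let $S\ge1$, and let $D,N$ be integers with $1\le N\le c\,2^{D/8}$. In each case below there are a model with $b=2$ and $D$-bit observations, and a test function, with the following property. Every protocol with budget $ND$ has, for some data set satisfying Assumption~\ref{ass}, mean squared error at least
\begin{enumerate}
\item[(a)] $cS^4/(DN^3)$, if $N\ge S^2$;
\item[(b)] $cS^2/(DN^2)$, if $N\ge S^2$ and the protocol is embarrassingly parallel or direct;
\item[(c)] $c$, if $N\le cS^2/\log^2(2DS)$.
\end{enumerate}
\end{theorem}

Part (a) matches Theorem~\ref{thm:up}(b) in all three parameters. Part (c) shows that the requirement $N\gtrsim S^2$ is necessary up to logarithms. Some upper limit on $N$ is natural, since with $N$ far above $2^D$ the workers can send accurate histograms of their data.

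\subsection{General classes of likelihoods}

The decomposition \eqref{eq:split} applies to any public approximation of the $f_j$, so it can be used without releasing observations. Let $\cF=-\cF$ be a convex, uniformly bounded class of measurable functions on $\sfE$, with a countable pointwise dense subset. Let $\Delta(K)$ be the supremum of those $\Delta$ for which the restriction of $\cF$ to some $K$ points contains $[-\Delta,\Delta]^K$.

Fix $b\ge2$. Let $\mathcal R(B)$ be the minimax mean squared error with budget $B$ over $\log f_1,\dots,\log f_b\in\cF$, maximised over $\mu$ and $\varphi$.

\begin{theorem}\label{thm:class}
Suppose $\Delta(K)\asymp K^{-\alpha}$ for some $\alpha>0$. For all large $B$,
\[
cB^{-1-4\alpha}\le\mathcal R(B)\le CB^{-1-4\alpha}(\log B)^{8\alpha},
\]
with constants depending on $\cF$ and $b$. For direct protocols the lower bound is $cB^{-1-2\alpha}$. If $\cF$ is a ball in the H\"older space $C^\beta([0,1]^d)$, then $\mathcal R(B)\asymp B^{-1-4\beta/d}$.
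\end{theorem}

\section{Examples}\label{sec:ex}

\subsection{Regular models with many observations}

Let $f_j(z)=\prod_{i\in I_j}p(y_i\mid z)$ on $\R^d$. Suppose the nodes know a point $\hat z$; we do not count the cost of finding it. On $A=\{|z-\hat z|\le\rho/\sqrt n\}$, suppose that $\|\nabla^2\log p(y\mid z)\|\le h(y)$, where $h$ and a bound $\bar h\ge n^{-1}\sum_ih(y_i)$ are known.

One extra round makes the log-likelihood gradient $G$ at $\hat z$ public. Replace $\mu$ by the normalisation of $\mathbf 1_A(z)e^{\langle G,z\rangle}\mu(\dd z)$, and let $g_y$ be the remainder in the first-order Taylor expansion of $\log p(y\mid\cdot)$ at $\hat z$, as in \cite{bardenet}. Assumption~\ref{ass} then holds on $A$ with $S=\max(1,\bar h\rho^2/2)$. Conditioning on $A$ changes $\pi(\varphi)$ by at most $2\pi(A^c)$. Hence for $N\ge16S^2$ the mean squared error is at most $C\{S^4N^{-3}+\pi(A^c)^2\}$.

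If $\pi$ is $mn$-strongly log-concave with mode $\hat z$, Gaussian concentration gives $\pi(A^c)\le N^{-2}$ for $\rho=(\sqrt d+2\sqrt{\log N})/\sqrt m$. The bound becomes
\[
C\,(1+\bar h/m)^4\,\frac{(d+\log N)^4}{N^3},
\]
uniformly in $n$ and $b$. In the Gaussian model of \cite{rendell} the remainder does not depend on $y$. It can then be moved into $\mu$, no truncation is needed, and no error remains.

\subsection{Logistic regression}

The cubic rate is also sharp in a familiar model. Consider rare binary responses, such as clicks, with covariates $\xi\in\{0,1\}^d$ having at most $k$ non-zero entries. The log-odds of a positive response are $\langle\xi,z\rangle-\omega$, where $\omega$ is a known offset, and the prior is uniform on $[-1,1]^d$. For $\Lambda\ge1$, call a data set admissible if $ne^{-\omega}\le\Lambda$ and it has at most $\Lambda$ positive responses. We estimate the posterior mean of the contrast $\varphi(z)=(z_1-z_2)/2$.

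\begin{proposition}\label{prop:log}
Fix $k\ge2$ and let $d\ge2k$. With budget $B\ge C_k(\Lambda^2\log d+\log b)$, mean squared error $C_k\Lambda^4(\log d)^2/B^3$ is attainable for every $\omega$. Conversely, let $b=2$, $\Lambda=1$ and $1\le B\le\binom{\lfloor d/2\rfloor-1}{k-1}$. For large enough $\omega$, every protocol with budget $B$ has mean squared error at least $c_k/B^3$ on some admissible data set.
\end{proposition}

\section{Conclusion}\label{sec:conc}

Under Assumption~\ref{ass}, the optimal mean squared error decays as the inverse cube of the communication. Reaching this rate requires both interaction and local computation, the combination advocated in \cite{rendell}.

The method has limitations. It estimates a specified expectation and does not produce draws from $\pi$. It releases a subsample, which privacy rules may forbid, and the version behind Theorem~\ref{thm:class} uses nets that may be expensive to construct. It also assumes that the nodes can sample from $\pi_\lambda$. We have not optimised the constants or tested the method numerically. It would be useful to know how far the threshold $N\gtrsim S^2$ can be lowered for log-concave posteriors.

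\bigskip
\begin{center}{\large\bf SUPPLEMENTARY MATERIAL}\end{center}
\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}

\section{Analysis of the estimator}

Put $r_j=\log(f_j/f_j^{(\lambda)})$, $r=\sum_jr_j$ and $Q=\pi(e^{-r})$. Then
\[
a_j=e^{r_j}-1,\qquad \pi_\lambda(\psi)=\pi(e^{-r}\psi)/Q,\qquad \Gamma(\psi)=\pi(\psi)/Q .
\]
The measure $\pi_\lambda$ and the functions $a_j$ depend on the same subsample. We handle this dependence by a change of measure that keeps the workers independent.

\subsection{A change of measure}

For $z,z'\in\sfE$ and a choice of sign, let $\tilde\E$ denote expectation after the law of $(m_i)$ has been reweighted by $e^{\pm r(z')-r(z)}$ and normalised. Rounding is performed as before. The weight factorises over $j$, so the workers remain independent.

\begin{lemma}\label{lem:tilt}
For every such reweighting, $|\tilde\E a_j(z)|\le Cv_j$ and $\tilde\E[a_j(z)^2]\le Cv_j$. For every non-negative function $X(z)$, which may depend on $(m_i)$,
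\[
\max\big\{\E[Q^2\pi_\lambda(X)],\ \E[\pi_\lambda(X)]\big\}\le e^5\sup_{z,z',\pm}\tilde\E X(z).
\]
\end{lemma}

\begin{proof}
Let $p_i=s(y_i)/\lambda$, so that $r_j=-\lambda\sum_{i\in I_j}(m_i-p_i)g_{y_i}/s(y_i)$. If $|\theta_i|\le2$, then
\begin{equation}\label{eq:mgf}
\E\exp\Big(\lambda\sum_{i\in I_j}\theta_i(m_i-p_i)\Big)
=\exp\Big(\sum_{i\in I_j}p_i(e^{\lambda\theta_i}-1-\lambda\theta_i)\Big)\in[1,e^{5v_j}].
\end{equation}
Here we used $\lambda\le1$, which gives $0\le e^{\lambda\theta_i}-1-\lambda\theta_i\le(e^2-3)\lambda^2$. For $l\in\{1,2\}$ it follows that
\[
\tilde\E e^{lr_j(z)}=\frac{\E e^{\pm r_j(z')+(l-1)r_j(z)}}{\E e^{\pm r_j(z')-r_j(z)}}\in[e^{-5v_j},e^{5v_j}].
\]
Since $v_j\le1$ and $a_j^2=e^{2r_j}-2e^{r_j}+1$, the moment bounds follow.

Next, $Q^2\pi_\lambda(X)=\pi(e^{-r})\pi(e^{-r}X)$. By Cauchy--Schwarz, $1/Q\le\pi(e^r)$, so also $\pi_\lambda(X)\le\pi(e^{r})\pi(e^{-r}X)$. The expectations of these two right-hand sides are
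\[
\iint\E\big[e^{\pm r(z')-r(z)}X(z)\big]\,\pi(\dd z)\,\pi(\dd z').
\]
By \eqref{eq:mgf}, $\E e^{\pm r(z')-r(z)}\le e^{5\delta^2}\le e^5$, which proves the last claim.
\end{proof}

\begin{lemma}\label{lem:H}
Let $U_1,\dots,U_b$ be independent, with means $u_j$ and variances $\sigma_j^2$. If $\sum_j(|u_j|+\sigma_j^2)\le\kappa$, then $\E[H(U_{1:b})^2]\le e^{3\kappa}(\kappa^2+\kappa^3+\kappa^4)$.
\end{lemma}

\begin{proof}
Expand $H$ in the orthogonal products $\prod_{j\in J}(U_j-u_j)$. This gives
\[
\E[H^2]=H(u_{1:b})^2+\sum_j\sigma_j^2\Big(\prod_{l\ne j}(1+u_l)-1\Big)^2
+\sum_{|J|\ge2}\prod_{j\in J}\sigma_j^2\prod_{l\notin J}(1+u_l)^2 .
\]
The three terms are at most $\kappa^4e^{2\kappa}$, $\kappa^3e^{2\kappa}$ and $\kappa^2e^{3\kappa}$ respectively.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:up}}

\emph{Error.} Let $\hat a_j(z)$ be the random rounding of $a_j(z)$, and let
\[
X(z)=\E\big[H(\hat a_{1:b}(z))^2\mid(m_i)\big].
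\]
Under any of the reweightings, the $\hat a_j(z)$ are independent. By Lemma~\ref{lem:tilt} their means are at most $Cv_j$ in absolute value, and their variances are at most $Cv_j+\gamma_j^2$. Lemma~\ref{lem:H} applies with $\kappa=C\delta^2\le C$ and gives $\tilde\E X(z)\le C\delta^4$. Lemma~\ref{lem:tilt} now yields
\[
\E[Q^2\pi_\lambda(X)]\le C\delta^4,\qquad \E[Q^2]\le e^5 .
\]
Given $(m_i)$, the average in Step~4 is unbiased for the last term of \eqref{eq:split}, with variance at most $\pi_\lambda(X)/T$. The rounding errors in Step~2 total at most $\delta^2/\sqrt T$. Hence $e_\psi=Q\hat\Gamma(\psi)-\pi(\psi)$ satisfies $\E[e_\psi^2]\le C\delta^4/T$ for $\psi\in\{1,\varphi\}$.

If $e_1\ge-1/2$, the error before clipping is $(e_\varphi-\pi(\varphi)e_1)/(1+e_1)$. Otherwise the error is at most $2\le4|e_1|$. In both cases
\begin{equation}\label{eq:ratio}
|\hat\pi(\varphi)-\pi(\varphi)|\le4(|e_\varphi|+|e_1|),
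\end{equation}
and \eqref{eq:mse} follows.

Suppose the local integrals are replaced by independent averages, as in Section~\ref{sec:lambda}. This adds conditional variance at most $\{\delta^2\sum_j\pi_\lambda(a_j^2)+\delta^4\}/T$. By Lemma~\ref{lem:tilt}, its product with $Q^2$ has mean at most $C\delta^4/T$, so \eqref{eq:mse} persists.

\emph{Bits.} Take $\lambda=S/M$ with $M\ge S^2$. Then \eqref{eq:mse} reads $CS^4/(M^2T)$, and $\delta\ge M^{-1/2}$. The subsample size is Poisson with mean at most $M$, so sending or relaying it costs $O(DM)$ bits in expectation.

Lemma~\ref{lem:tilt} gives $\E\pi_\lambda(|a_j|)\le C\sqrt{v_j}\le C\gamma_j$. Each integer $\hat a_{jt}/\gamma_j$, sent in unary with a sign, therefore costs $O(1)$ bits in expectation. By the same bound and Jensen's inequality, self-delimiting binary codes for $L_j(1)$, $L_j(\varphi)$ and the exponent of $\gamma_j$ cost $O(\log(2bMT))$ bits in expectation.

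The budget is thus at most $C(DM+T+\log b)$. Part (b) follows on taking $M=\lfloor cN\rfloor$ and $T=\lfloor cND\rfloor$.

\emph{Rounds.} Take $M=T=\lfloor N/8\rfloor\ge S^2$, and return $0$ if the subsample has more than $2M$ elements. This has probability at most $(e/4)^M\le C/N^3$. Otherwise the subsample is relayed in $2M$ rounds, Step~3 takes $T+1$ rounds, and the remaining numbers take three. As $3M+4\le N$, part (a) follows. \qed

\section{Lower bounds}

\subsection{Estimating an inner product}

The next lemma is a mean-square relative of the gap-Hamming lower bound \cite{cr}. For mean squared error a short volume argument is enough.

\begin{lemma}\label{lem:ip}
Let workers $1$ and $2$ hold independent vectors $x$ and $x'$, each uniform on a box in $\R^K$ with sides at least $\Delta$. Suppose the other nodes hold no data. If $B\le K$, every protocol with budget $B$ estimates $\langle x,x'\rangle$ with mean squared error at least $cK\Delta^4$.
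\end{lemma}

\begin{proof}
Condition on all the random bits of the protocol. The inputs producing a given transcript then form a product set $A\times A'$. If this set has probability $p$, then $\mathrm{vol}(A)\,\mathrm{vol}(A')\ge p\Delta^{2K}$.

Given the transcript, $x$ and $x'$ are independent and uniform on $A$ and $A'$. Let $\Sigma$ and $\Sigma'$ be their covariance matrices. The Gaussian distribution maximises entropy for a given covariance, so
\begin{equation}\label{eq:vol}
(\det\Sigma)^{1/K}\ge\mathrm{vol}(A)^{2/K}/(2\pi e),
\end{equation}
and likewise for $\Sigma'$. The conditional variance of $\langle x,x'\rangle$ is at least
\[
\tr(\Sigma\Sigma')\ge K(\det\Sigma\det\Sigma')^{1/K}\ge cK\Delta^4p^{2/K}.
\]
The bits sent by the two workers form a prefix-free description of the transcript. Hence $\E\log_2(1/p)\le2B$, and Jensen's inequality gives $\E p^{2/K}\ge2^{-4B/K}\ge1/16$.
\end{proof}

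\begin{lemma}\label{lem:cube}
Let $\sfE=\{0,\dots,K\}$, with $\mu(0)=1/2$ and $\mu(z)=1/(2K)$ otherwise, and let $\varphi(z)=\mathbf 1\{z\ne0\}$. Suppose $f_1(0)=f_2(0)=1$, while elsewhere $\log f_1$ and $\log f_2$ range over $[-\Delta,\Delta]^K$, with $\Delta\le1$. If $K\ge2B$, every protocol with budget $B$ has worst-case mean squared error at least $c\Delta^4/K$. For direct protocols the bound is $c\Delta^2/K$.
\end{lemma}

\begin{proof}
Let $x$ and $x'$ list the values of $f_1$ and $f_2$ away from $0$. Take them independent and uniform on $[1-\Delta/2,1+\Delta/2]^K$, which is allowed. Then
\begin{equation}\label{eq:odds}
\pi(\varphi)=\frac{W}{1+W},\qquad W=\frac{\langle x,x'\rangle}{K}\in[0,3].
\end{equation}
This map has a $16$-Lipschitz inverse, so it suffices to bound the error for $W$. Lemma~\ref{lem:ip} gives the first claim.

A direct protocol leaves at least $K/2$ coordinates unexamined in expectation. Given what it has seen, these keep their original independent distributions. Each contributes at least $c\Delta^2/K^2$ to the conditional variance of $W$.
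\end{proof}

\subsection{Proof of Theorem~\ref{thm:low}}

\emph{The model.} Let $l=\lfloor D/2\rfloor$, and let $q$ be the power of $2$ in $[C_1N,2C_1N)$, where $C_1\ge8$ is an absolute constant fixed in part (c). Put $K=lq$ and $B=ND$. Then $C_1B/3\le K\le C_1B$. Identify $\{1,\dots,K\}$ with $\{1,\dots,l\}\times\mathbb F_q$, and fix a map $\chi:\mathbb F_q\to\{-1,1\}$ taking both values equally often.

An observation $y$ consists of signs $\sigma\in\{-1,1\}^l$ and a polynomial $P$ over $\mathbb F_q$ of degree at most $3$. There are $2^lq^4\le2^D$ possible observations, by the assumption on $N$. Set $V_y(i,t)=\sigma_i\chi(P(t))$.

For uniform $P$, the signs $\chi(P(t))$ are four-wise independent. So for $\theta\in\R^q$, the sum $Y=\sum_t\theta_t\chi(P(t))$ has $\E Y^2=|\theta|_2^2$ and $\E Y^4\le3|\theta|_2^4$. H\"older's inequality gives $\E|Y|\ge|\theta|_2/\sqrt3\ge|\theta|_1/\sqrt{3q}$. Maximising over $\sigma$ and averaging over $P$, we obtain
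\[
\max_y\langle\theta,V_y\rangle\ge|\theta|_1/\sqrt{3q}\qquad\text{for all }\theta\in\R^K .
\]
The convex hull of the $V_y$ therefore contains the centred cube of half-width $(3q)^{-1/2}$.

For small $\eta>0$, let $p(y\mid0)$ be uniform. For $z\ne0$ let $p(y\mid z)=p(y\mid0)e^{\eta V_y(z)}/\cosh\eta$, which sums to one over $y$. Take $g_y(z)=\log\{p(y\mid z)/p(y\mid0)\}$ and $s(y)=2\eta$. Assumption~\ref{ass} holds if each worker has at most $S/(4\eta)$ observations.

By Carath\'eodory's theorem, and rounding multiplicities down, every vector in $(S/4)\,\mathrm{conv}\{V_y\}$ is within $O((K+S)\eta)$ in supremum norm of the log-likelihood of such a block. Moreover $\pi(\varphi)$ is Lipschitz in that norm. Taking $\eta$ small enough, we may therefore treat all these vectors as available. They include the cube of half-width
\[
\Delta=\frac{S}{4\sqrt{3q}}\asymp\frac{S}{\sqrt N}.
\]

\emph{Part (a).} If $N\ge S^2$ then $\Delta\le1$. Lemma~\ref{lem:cube} gives the bound $c\Delta^4/K\asymp S^4/(DN^3)$.

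\emph{Part (b).} For direct protocols, Lemma~\ref{lem:cube} gives $c\Delta^2/K\asymp S^2/(DN^2)$.

For embarrassingly parallel protocols, keep $x$ as in that lemma, and take $\log f_2=V_y/4$ with $y$ uniform. Then \eqref{eq:odds} holds with $x'=\cosh(1/4)\mathbf 1+\sinh(1/4)V_y$. As $V_y$ has mean zero and identity covariance, $\E[x'x'^{\mathsf T}]\succeq cI$.

Condition on the random bits and on worker 1's message, which are independent of $x'$. Let $p$ be the probability of that message and $\Sigma$ the conditional covariance of $x$. Even if $x'$ is revealed, the conditional variance of $\langle x,x'\rangle$ is $x'^{\mathsf T}\Sigma x'$. By \eqref{eq:vol}, its average over $x'$ is at least $c\tr\Sigma\ge cK\Delta^2p^{2/K}$. As in Lemma~\ref{lem:ip}, $\E p^{2/K}\ge c$. Dividing by $K^2$ proves the claim.

\emph{Part (c).} We use the set disjointness theorem \cite{razborov}: with shared randomness and error probability at most $1/3$, two parties need at least $c_0K$ bits to decide whether their subsets of $\{1,\dots,K\}$ intersect. Choose $C_1$ so that $c_0K>20B$. If the constant in the hypothesis of (c) is small enough, then $\Delta\ge2\log(10K)$.

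Let $\log f_j$ be $\Delta$ times the indicator of worker $j$'s set. Take $\mu(z)=e^{-3\Delta/2}\mu(0)$ for $z\ne0$, and the same $\varphi$. The posterior odds of $\{z\ne0\}$ are at most $Ke^{-\Delta/2}\le1/10$ if the sets are disjoint, and at least $e^{\Delta/2}\ge10$ otherwise.

An estimate with mean squared error at most $1/100$ would thus decide disjointness with error probability at most $1/16$. Stopping once the workers have sent $20B$ bits adds at most $1/10$. The workers can simulate the central node, so this contradicts the choice of $C_1$. \qed

\section{General classes and logistic regression}

\subsection{Proof of Theorem~\ref{thm:class}}

For the lower bounds, take $K=\lceil2B\rceil$ and choose $K+1$ points on which $\cF$ contains a cube of half-width $cK^{-\alpha}$. Put the prior on these points, set $f_j=1$ for $j>2$, and apply Lemma~\ref{lem:cube}.

For the upper bound, first suppose that $\cF$ has a public $t$-net in the supremum norm on the support of $\mu$, with at most $2^{cB}$ elements. Here $B^{-C}\le t\le1$. Each worker sends the index of an element within $t$ of $\log f_j$, and the central node relays these indices. Use these elements in place of $\log f_j^{(\lambda)}$, and run Steps~2--4 with $\delta=\gamma_j=t$ and $T=\lfloor cB\rfloor$.

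Now $|\hat a_{jt'}|\le3t$ for every draw $t'$, so each costs $O(1)$ bits and $|H|\le Ct^2$. Also $Q\le e^b$. The budget is respected for small $c$, and \eqref{eq:ratio} gives mean squared error at most $Ct^4/B$.

To obtain a net, replace $\mu$ by the empirical measure of $J=\lceil B^{1+4\alpha}\rceil$ shared draws. The likelihood is bounded above and below, so this changes $\pi(\varphi)$ by $O(1/J)$ in mean square. By \cite{alon}, a uniformly bounded class restricted to $J$ points has a $t$-net in supremum norm with logarithmic size at most
\[
C\{1+\mathrm{fat}(ct)\}\log^2(2J/t),
\]
where $\mathrm{fat}$ is the fat-shattering dimension. If a convex symmetric class shatters some points with margin $t$, its restriction to them has support function at least $t|\cdot|_1$, and so contains the cube of half-width $t$. Hence $\mathrm{fat}(t)\le Ct^{-1/\alpha}$, and we may take $t=C(\log^2B/B)^\alpha$.

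A H\"older ball has $t$-nets on all of $[0,1]^d$ with logarithmic size $O(t^{-d/\beta})$ \cite{kt}, so $t=CB^{-\beta/d}$ suffices. Disjoint smooth bumps on a grid give $\Delta(K)\ge cK^{-\beta/d}$, and hence the matching lower bound. \qed

\subsection{Proof of Proposition~\ref{prop:log}}

After constants are dropped, we may take $s(y)=e^{k-\omega}$ for a negative response and $s(y)=k+e^{k-\omega}$ for a positive one. Thus $S=(k+e^k)\Lambda$ and $D=O(k\log d)$, and Theorem~\ref{thm:up}(b) gives the upper bound.

For the lower bound, constants may depend on $k$. Suppose a worker holds $\lfloor w_\xi e^\omega\rfloor$ negative responses at each covariate $\xi$. As $\omega\to\infty$, its log-likelihood converges to $-\sum_\xi w_\xi e^{\langle\xi,z\rangle}$, uniformly in $z$ and in bounded weights. It therefore suffices to treat these limits, with non-negative weights whose total over both workers is at most $1$.

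For $0\le i<\lfloor d/2\rfloor$ put $u_i=e^{z_{2i+1}}-e^{z_{2i+2}}$ and $\bar u_i=e^{z_{2i+1}}+e^{z_{2i+2}}$. Choose $K=\lceil B\rceil$ distinct subsets $J$ of $\{1,\dots,\lfloor d/2\rfloor-1\}$, each of size $k-1$. Let $u_J$ and $\bar u_J$ be the corresponding products. For $x,x'\in[-1,1]^K$ and $0<\epsilon\le2^{-k-2}$, define
\begin{align*}
\log f_1&=R_1-\frac\epsilon K\sum_J\bar u_J, & R_1&=\frac\epsilon K\sum_Jx_Ju_J,\\
\log f_2&=R_2-\frac\epsilon K\sum_J\bar u_0\bar u_J, & R_2&=\frac\epsilon K\sum_Jx'_Ju_0u_J .
\end{align*}
Expanding the products shows that the weights $w_\xi$ are non-negative, with total at most $3\cdot2^k\epsilon\le1$.

Write $R=R_1+R_2$, so that $\pi\propto\mu'e^R$ for a probability measure $\mu'$ not depending on $x,x'$. Its density with respect to $\mu$ is bounded above and below, uniformly in $\epsilon$. It is also invariant under swapping the two coordinates of any pair. Given the unordered pairs, the signs of the $u_i$ are therefore independent and uniform.

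In these signs, $R$ is a polynomial of degree at most $k$, with mean zero and second moment $O(\epsilon^2/K)$. Bonami's inequality, $\E R^4\le9^k(\E R^2)^2$ \cite{odonnell}, gives $\mu'(|R|^3)=O(\epsilon^3K^{-3/2})$.

By the same symmetry, $\varphi$, $\varphi R$, $\varphi R_1^2$ and $\varphi R_2^2$ have mean zero under $\mu'$, and
\[
\mu'(\varphi R_1R_2)=\frac{\epsilon^2}{K^2}\sum_Jc_Jx_Jx'_J,\qquad c_J=\mu'(\varphi u_0u_J^2)\asymp1 .
\]
The lower bound on $c_J$ holds because $\varphi u_0\ge0$. Since $R$ is bounded and $\mu'(e^R)=1+O(\epsilon^2/K)$, Taylor expansion gives
\[
\pi(\varphi)=\frac{\epsilon^2}{K^2}\sum_Jc_Jx_Jx'_J+O(\epsilon^3K^{-3/2}),
\]
uniformly in $x$ and $x'$. Take these independent and uniform, and apply Lemma~\ref{lem:ip} to $(c_Jx_J)_J$ and $x'$. The root mean squared error is at least $(c\epsilon^2-C\epsilon^3)K^{-3/2}$. A small fixed $\epsilon$ completes the proof. \qed

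\end{document}
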